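# An LQP-Based Decomposition Method on General Convex Sets, with an o(1/k) Last-Iterate Rate under Anchoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Li proved that the alternating direction method (ADM) with logarithmic-quadratic proximal (LQP) regularization converges for solvable, separable, continuous monotone variational inequalities on nonnegative orthants. We extend the method and the theorem to all closed convex sets with nonempty interior. The subproblems remain systems of equations, and the iteration map is shown to be nonexpansive. If a primal-dual solution exists, the iterates converge to one, and they do so linearly under a local error bound. With an added anchoring step, the residual of the last iterate is $O(1/k)$ with an explicit constant and asymptotically $o(1/k)$, without Lipschitz continuity. The worst-case order without anchoring is $k^{-1/2}$. If there is no primal-dual solution, the iterates tend to infinity and identify the infimal constant perturbation that restores solvability.

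**Key words.** variational inequality, alternating direction method, logarithmic-quadratic proximal method, nonpolyhedral constraints, Halpern iteration, convergence rate

**AMS subject classifications.** 47H09, 47J20, 90C25, 90C33

## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ be closed convex sets with nonempty interiors, and let $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^m$ be continuous and monotone. We consider the variational inequality (VI) of finding $(x^*,y^*)\in\Omega$ such that

$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0\quad\forall (x,y)\in\Omega, \tag{1.1}$$

where $\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}$, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $b\in\mathbb R^l$. Its primal-dual form asks for $w^*\in\mathcal W:=\mathcal X\times\mathcal Y\times\mathbb R^l$ such that

$$(w-w^*)^TF(w^*)\ge0\quad\forall w=(x,y,\lambda)\in\mathcal W,\qquad 
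F(w):=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.2}$$

The mapping $F$ is monotone. The solution set $\mathcal W^*$ of (1.2) is the zero set of the continuous residual

$$e(w):=w-\Pi_{\mathcal W}[w-F(w)],$$

where $\Pi_{\mathcal W}$ is the Euclidean projection. Every point of $\mathcal W^*$ yields a solution of (1.1). Conversely, a solution of (1.1) has a multiplier if $\mathcal X$ and $\mathcal Y$ are polyhedral, or if $\Omega$ meets the interior of $\mathcal X\times\mathcal Y$.

The alternating direction method (ADM) [11] and its quadratic proximal version [13] split (1.2) into a VI on $\mathcal X$ and a VI on $\mathcal Y$. For $\mathcal X=\mathbb R^n_+$ and $\mathcal Y=\mathbb R^m_+$, Yuan and Li [25] regularized these subproblems by the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [2]. The iterates then stay in the interior, so the subproblems become equations. The main result [25, Theorem 4.1] states that the iterates converge to a point of $\mathcal W^*$ if this set is nonempty.

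Tao and Yuan [24] added an $O(1/k)$ gap estimate for averaged iterates. Variants of the method and nonergodic estimates appear in [3, 9, 15]. In all these papers the LQP term acts on an orthant. As far as we know, their nonergodic estimates concern squared quantities and correspond to the exponent $1/2$ for the residual.

Interior proximal methods on nonpolyhedral sets are usually built from Bregman or related distances [1, 7]. For VIs these customarily require paramonotonicity, although [6] avoids this for certain regularizations. Another approach drives a separate smoothing or barrier parameter to zero [8, 10]; the ADM-based method of [8] has a last-iterate gap estimate of order $k^{-1/2}$. For the ADM with quadratic terms, whose subproblems retain their constraints, residual rates $O(1/k)$ and $o(1/k)$ are available through acceleration [14, 23], and infeasibility can be detected [5].

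In this paper we obtain guarantees of the latter kind for an interior method, and we strengthen [25, Theorem 4.1] in three respects.

1. **General sets.** We construct an LQP term for every closed convex set with nonempty interior. It is explicit for the semidefinite cone and for smooth convex inequalities with a Slater point. On orthants the resulting method is that of [25]. It converges whenever $\mathcal W^*\ne\emptyset$.
2. **Rates.** If $\mathcal W^*\neq\emptyset$, an anchored version with the same subproblems has last-iterate residual $O(1/k)$, and asymptotically $o(1/k)$. The method of [25] admits no uniform bound of order better than $k^{-1/2}$. Both versions converge linearly under a local error bound.
3. **Unsolvable problems.** If $\mathcal W^*=\emptyset$, both versions diverge, and their fixed-point residuals determine the distance of (1.2) from solvability under constant perturbations of $F$.

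The new ingredients are the regularization term (2.3) and the two-point inequality (3.1). The latter compares two arbitrary LQP steps, whereas [25] compares one step with a solution. Once it is available, we adapt known arguments for nonexpansive maps: Halpern's iteration [12] with Lieder's estimate [16], a residual-based restart as used by Lu and Yang [17], and the theory of minimal displacements [4, 19, 20].

Section 2 describes the method, section 3 establishes its contractive properties, and section 4 contains the convergence theorems. Section 5 concludes.

## 2. The new method

We write $C^\circ$ for the interior of $C$, and $\|v\|_P^2=v^TPv$ for a symmetric positive semidefinite matrix $P$. Throughout, $\mu\in(0,1)$ is fixed.

The scalar LQP term with center $z>0$ can be rearranged as

$$(u-z)+\mu\Big(z-\frac{z^2}{u}\Big)=(1+\mu)(u-z)-\mu\,\frac{(u-z)^2}{u}. \tag{2.1}$$

On the right, the derivative of the barrier $-\log u$ is weighted by the square of the step being computed. This description makes sense on other sets.

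**Definition 2.1.** Let $C\subseteq\mathbb R^\nu$ be closed and convex with $C^\circ\neq\emptyset$, and let $P$ be symmetric positive definite. A *barrier system* for $(C,P)$ is a finite family $(\phi_j,P_j)$ with the following properties.

- Each $\phi_j:C^\circ\to(0,\infty)$ is concave and continuously differentiable.
- Each $P_j$ is symmetric positive semidefinite, and $\sum_jP_j=P$.
- For every boundary point $\hat u$ of $C$ and every $z\in C^\circ$, there is an index $j$ such that $P_j(\hat u-z)\ne0$ and $\phi_j(u)\to0$ as $u\to\hat u$.

For $u,z\in C^\circ$ put

$$s_C(u,z):=\sum_j\|u-z\|_{P_j}^2\,\frac{\nabla\phi_j(u)}{\phi_j(u)}. \tag{2.2}$$

The associated *LQP term* is

$$\Phi_C(u,z):=(1+\mu)P(u-z)-\mu\, s_C(u,z). \tag{2.3}$$

The following examples show the scope of the definition.

(a) Let $C=\mathbb R^\nu_+$ and let $P$ be diagonal. Take $\phi_j(u)=u_j$, and let $P_j$ retain only the $j$th diagonal entry of $P$. By (2.1), $\Phi_C$ is exactly the term used in [25].

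(b) Let $C=\{u\mid\phi_j(u)\ge0,\ j=1,\dots,J\}$, where the $\phi_j$ are concave and continuously differentiable on $\mathbb R^\nu$ and are simultaneously positive at some point. One may take $P_j=P/J$.

(c) On the cone of positive semidefinite matrices of order $d$, take $P=I$ and the single function $\phi(U)=(\det U)^{1/d}$. With the Frobenius norm,

$$\Phi_C(U,Z)=(1+\mu)(U-Z)-\frac{\mu}{d}\,\|U-Z\|^2\,U^{-1}.$$

(d) *Every pair $(C,P)$ has a barrier system.* By [18, Theorem 2.5.1], $C$ has a self-concordant barrier. In particular, there are $\vartheta>0$ and a twice continuously differentiable function $\beta$ on $C^\circ$ that tends to $+\infty$ at the boundary and satisfies $\nabla\beta\nabla\beta^T\preceq\vartheta\nabla^2\beta$. This inequality says that $\phi=\exp(-\beta/\vartheta)$ is concave. Hence the single pair $(\phi,P)$ is a barrier system.

Now let $H\in\mathbb R^{l\times l}$, $R\in\mathbb R^{n\times n}$, and $S\in\mathbb R^{m\times m}$ be symmetric positive definite. Fix barrier systems for $(\mathcal X,R)$ and $(\mathcal Y,S)$, and set, as in [25],

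$$G:=\operatorname{diag}\big((1+\mu)R,\ (1+\mu)S+B^THB,\ H^{-1}\big).$$

**An LQP-based decomposition method for VI (1.1).**

**Step 0.** Choose $w^0=(x^0,y^0,\lambda^0)\in\mathcal W^\circ$. Set $k=0$ and $a=0$.

**Step 1.** Find the solution $\bar x^k\in\mathcal X^\circ$ of

$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+\Phi_{\mathcal X}(x,x^k)=0. \tag{2.4}$$

**Step 2.** Find the solution $\bar y^k\in\mathcal Y^\circ$ of

$$g(y)-B^T[\lambda^k-H(A\bar x^k+By-b)]+\Phi_{\mathcal Y}(y,y^k)=0. \tag{2.5}$$

**Step 3.** Set

$$\bar\lambda^k=\lambda^k-H(A\bar x^k+B\bar y^k-b),\qquad \bar w^k=(\bar x^k,\bar y^k,\bar\lambda^k),\qquad r^k=w^k-\bar w^k. \tag{2.6}$$

**Step 4.** In the *basic version*, set $w^{k+1}=\bar w^k$. In the *anchored version*, first reset $a:=k$ if $\|r^k\|_G\le\frac12\|r^a\|_G$, and then set

$$w^{k+1}=\frac{1}{k-a+2}\,w^a+\frac{k-a+1}{k-a+2}\,\bar w^k. \tag{2.7}$$

Increase $k$ by one and return to Step 1.

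*Remark 2.2.* By Lemma 3.1 below, (2.4) and (2.5) are strongly monotone equations with unique interior solutions. Since (2.7) is a convex combination, all iterates lie in $\mathcal W^\circ$. We denote by $T:\mathcal W^\circ\to\mathcal W^\circ$ the map $w^k\mapsto\bar w^k$. With the barrier systems in (a), the basic version is the method of [25].

*Remark 2.3.* In general $\Phi_C(\cdot,z)$ is not a gradient, so it does not come from a proximal distance in the sense of [1]. Thus the subproblems need not be minimization problems even if $f$ and $g$ are gradients.

*Remark 2.4.* For $p\in\mathbb R^{n+m+l}$, let $\mathcal W^*(p)$ be the solution set of (1.2) with $F$ replaced by $F-p$. This amounts to shifting $f$, $g$, and $b$ by constants. Let $\mathcal P$ be the closure of $\{p\mid\mathcal W^*(p)\neq\emptyset\}$, that is, of the range of $F+\mathcal N_{\mathcal W}$, where $\mathcal N_{\mathcal W}$ is the normal cone mapping.

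We use three standard facts [22, Chapter 12]: the operator $F+\mathcal N_{\mathcal W}$ is maximal monotone, the closure of its range is convex, and $I+t(F+\mathcal N_{\mathcal W})$ is surjective for all $t>0$. In particular,

$$p^*:=\operatorname*{argmin}_{p\in\mathcal P}\|p\|_{G^{-1}} \tag{2.8}$$

is well defined. If $p^*\ne0$, then neither (1.2) nor any sufficiently small constant perturbation of it is solvable.

## 3. Some contractive properties

The analysis rests on the following lemma. On the orthant, (3.2) is a restatement of the estimate in [25, Lemma 3.1].

**Lemma 3.1.** *Let a barrier system for $(C,P)$ be given. For all $u,z,u',z'\in C^\circ$,*

$$(u-u')^T[s_C(u,z)-s_C(u',z')]\le\|(u-z)-(u'-z')\|_P^2, \tag{3.1}$$

*and*

$$(u-v)^Ts_C(u,z)\le\|u-z\|_P^2\quad\forall v\in C. \tag{3.2}$$

*If $q:C\to\mathbb R^\nu$ is continuous and monotone, then $q+\Phi_C(\cdot,z)$ is strongly monotone and has exactly one zero in $C^\circ$.*

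*Proof.* Concavity of $\phi_j$ gives

$$(u-u')^T\frac{\nabla\phi_j(u)}{\phi_j(u)}\le1-\frac{\phi_j(u')}{\phi_j(u)}. \tag{3.3}$$

The right-hand side is less than $1$. This proves (3.2) for $v\in C^\circ$, and then for $v\in C$ by continuity.

Fix $j$ and put $\alpha=\|u-z\|_{P_j}$, $\alpha'=\|u'-z'\|_{P_j}$, and $t=\phi_j(u')/\phi_j(u)$. We apply (3.3) twice, the second time with $u$ and $u'$ exchanged. The contribution of index $j$ to the left-hand side of (3.1) is then at most

$$\alpha^2(1-t)+\alpha'^2(1-1/t)\le(\alpha-\alpha')^2\le\|(u-z)-(u'-z')\|_{P_j}^2.$$

Here we used $\alpha^2t+\alpha'^2/t\ge2\alpha\alpha'$ and the triangle inequality for the seminorm $\|\cdot\|_{P_j}$. Summation over $j$ gives (3.1).

Let $\Psi=q+\Phi_C(\cdot,z)$. Taking $z'=z$ in (3.1), we obtain

$$(u-u')^T[\Psi(u)-\Psi(u')]\ge\|u-u'\|_P^2.$$

Thus $\Psi$ is strongly monotone and has at most one zero. Next, monotonicity of $q$ and (3.3) with $u'=z$ give

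$$(u-z)^T\Psi(u)\ge(u-z)^Tq(z)+\|u-z\|_P^2+\mu\sum_j\|u-z\|_{P_j}^2\frac{\phi_j(z)}{\phi_j(u)}.$$

The right-hand side tends to $+\infty$ if $\|u\|\to\infty$ or if $u$ tends to a boundary point of $C$. Hence

$$L:=\{u\in C^\circ\mid(u-z)^T\Psi(u)\le0\}$$

is a compact subset of $C^\circ$ containing $z$. Choose a compact convex set $K\subset C^\circ$ with $L\subset K^\circ$. A VI with a continuous mapping on a compact convex set is solvable, so some $u\in K$ satisfies $(v-u)^T\Psi(u)\ge0$ for all $v\in K$. The choice $v=z$ shows that $u\in L\subset K^\circ$. Therefore $\Psi(u)=0$. ∎

To apply the lemma, we write Steps 1–3 in compact form. For $w=(x,y,\lambda)\in\mathcal W^\circ$, let

$$\bar w=T(w),\qquad r=(r_x,r_y,r_\lambda)=w-\bar w,$$

$$\tilde w=\bar w-(0,0,HBr_y),\qquad\sigma=\big(s_{\mathcal X}(\bar x,x),\,s_{\mathcal Y}(\bar y,y),\,0\big).$$

The last component of $\tilde w$ is $\tilde\lambda=\lambda-H(A\bar x+By-b)$. Hence (2.4)–(2.6) read

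$$\begin{aligned}
f(\bar x)-A^T\tilde\lambda&=(1+\mu)Rr_x+\mu s_{\mathcal X}(\bar x,x),\\
g(\bar y)-B^T\bar\lambda&=(1+\mu)Sr_y+\mu s_{\mathcal Y}(\bar y,y),\\
A\bar x+B\bar y-b&=H^{-1}r_\lambda.
\end{aligned}$$

Since $\bar\lambda-\tilde\lambda=HBr_y$, it follows that

$$F(\tilde w)=Gr+\mu\sigma,\qquad F(\bar w)=Mr+\mu\sigma, \tag{3.4}$$

where

$$M:=\begin{pmatrix}(1+\mu)R&-A^THB&0\\0&(1+\mu)S&0\\0&0&H^{-1}\end{pmatrix}.$$

Put $Q:=\operatorname{diag}(R,S,0)$. Primes will denote the same quantities for a second point $w'$.

**Corollary 3.2.** *Let $w,w'\in\mathcal W^\circ$ and $\hat w\in\mathcal W^*(p)$. Then*

$$(\tilde w-\tilde w')^TG(r-r')\ge-\mu\|r-r'\|_Q^2, \tag{3.5}$$

$$(\tilde w-\hat w)^T(Gr-p)\ge-\mu\|r\|_Q^2. \tag{3.6}$$

*Proof.* Applying (3.1) on $\mathcal X$ and on $\mathcal Y$ gives $(\tilde w-\tilde w')^T(\sigma-\sigma')\le\|r-r'\|_Q^2$. Together with (3.4) and the monotonicity of $F$, this is (3.5).

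Similarly, (3.2) gives $(\tilde w-\hat w)^T\sigma\le\|r\|_Q^2$, while

$$(\tilde w-\hat w)^T(F(\tilde w)-p)\ge(\tilde w-\hat w)^T(F(\hat w)-p)\ge0.$$

Substituting (3.4) proves (3.6). ∎

Define a symmetric matrix $N$ by

$$\|\eta\|_N^2:=(1-\mu)\|\eta\|_Q^2+\|B\eta_y+H^{-1}\eta_\lambda\|_H^2,\qquad\eta=(\eta_x,\eta_y,\eta_\lambda).$$

It is positive definite. We shall use the constants

$$\kappa:=\lambda_{\min}(G^{-1/2}NG^{-1/2})\in(0,1),\qquad c:=1+\|MG^{-1/2}\|.$$

They depend only on $\mu,A,B,H,R,S$. In particular, they do not depend on $f$, $g$, the sets, or the barrier systems.

**Lemma 3.3.** *Let $w,w'\in\mathcal W^\circ$ and $\hat w\in\mathcal W^*(p)$. Then*

$$\|T(w)-T(w')\|_G^2\le\|w-w'\|_G^2-\|r-r'\|_N^2, \tag{3.7}$$

$$\|T(w)-\hat w\|_G^2\le\|w-\hat w\|_G^2-\|r\|_N^2-2p^T(\tilde w-\hat w). \tag{3.8}$$

*Proof.* Expanding the definition of $N$ gives $\|\eta\|_N^2=\|\eta\|_G^2+2\eta_\lambda^TB\eta_y-2\mu\|\eta\|_Q^2$. Consequently, for all $\xi$ and $\eta$,

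$$\|\xi\|_G^2-\|\xi-\eta\|_G^2-\|\eta\|_N^2=2\big[\xi-\eta-(0,0,HB\eta_y)\big]^TG\eta+2\mu\|\eta\|_Q^2.$$

For $\xi=w-w'$ and $\eta=r-r'$, the bracket equals $\tilde w-\tilde w'$, and the right-hand side is nonnegative by (3.5). For $\xi=w-\hat w$ and $\eta=r$, the bracket equals $\tilde w-\hat w$, and the right-hand side is at least $2p^T(\tilde w-\hat w)$ by (3.6). ∎

The barrier gradients are unbounded near the boundary. Nevertheless, $r$ controls the residual with a uniform constant.

**Lemma 3.4.** *For every $w\in\mathcal W^\circ$ we have $Gr\in\mathcal P$,*

$$\|e(\bar w)\|\le c\|r\|_G, \tag{3.9}$$

*and*

$$(\bar w-v)^TF(\bar w)\le c\|r\|_G\|\bar w-v\|+\|r\|_G^2\quad\forall v\in\mathcal W. \tag{3.10}$$

*Proof.* By (3.2),

$$\mu(\bar w-v)^T\sigma\le\mu\|r\|_Q^2\le\|r\|_G^2\quad\forall v\in\mathcal W.$$

With (3.4), this gives (3.10).

Now take $v=\Pi_{\mathcal W}[\bar w-\mu\sigma]$. Since $\bar w\in\mathcal W$, the projection inequality yields $\|\bar w-v\|^2\le\mu(\bar w-v)^T\sigma\le\|r\|_G^2$. The projection is nonexpansive, so (3.4) implies

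$$\|e(\bar w)\|\le\|\bar w-v\|+\|Mr\|\le c\|r\|_G.$$

Finally, let $t>0$. By the surjectivity recalled in Remark 2.4, there are $p_t$ and $\hat w_t\in\mathcal W^*(p_t)$ with $\hat w_t+tp_t=\tilde w+tGr$. For this pair, (3.6) becomes

$$t\|Gr-p_t\|^2\le\mu\|r\|_Q^2.$$

Letting $t\to\infty$ shows that $Gr\in\mathcal P$. ∎

The last lemma describes the anchored version between two resets. The rate in (ii) is Lieder's bound [16], and (iii) is related to [19]. We include a proof because $T$ is defined only on $\mathcal W^\circ$, which need not contain a solution.

**Lemma 3.5.** *Let $z^0\in\mathcal W^\circ$, and define*

$$z^{i+1}=\frac1{i+2}z^0+\frac{i+1}{i+2}T(z^i),\qquad d^i=z^i-T(z^i).$$

*Then the following statements hold.*

(i) *$\|d^i\|_G\le\|d^0\|_G$ for all $i$.*

(ii) *For every $w^*\in\mathcal W^*$ and all $i$,*

$$\|z^i-w^*\|_G\le\|z^0-w^*\|_G,\qquad\|d^i\|_G\le\frac{2\|z^0-w^*\|_G}{i+1}.$$

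(iii) *$\limsup_{i\to\infty}\|d^i\|_G\le\|w-T(w)\|_G$ for every $w\in\mathcal W^\circ$.*

*Proof.* In this proof, norms and inner products are those induced by $G$. Put $h^i=z^i-z^0$. The recursion reads $(i+2)h^{i+1}=(i+1)(h^i-d^i)$. Hence

$$h^i=-\frac1{i+1}\sum_{j=0}^{i-1}(j+1)d^j \tag{3.11}$$

and

$$z^{i+1}-z^i=-d^i-\frac{h^{i+1}}{i+1}=-\frac{h^i+(i+1)d^i}{i+2}. \tag{3.12}$$

Since $T$ is nonexpansive by (3.7),

$$\tfrac12\|d^{i+1}-d^i\|^2\le\langle d^{i+1},z^{i+1}-z^i\rangle-\langle d^i,z^{i+1}-z^i\rangle.$$

Insert the first expression from (3.12) into the first inner product and the second expression into the second. With $V_i:=\frac i2\|d^i\|^2+\langle d^i,h^i\rangle$, the result is $V_{i+1}/(i+1)\le V_i/(i+2)$. As $V_0=0$, we conclude that

$$\tfrac i2\|d^i\|^2\le-\langle d^i,h^i\rangle. \tag{3.13}$$

(i) For $i\ge1$, (3.13) and (3.11) give $\|d^i\|\le\frac2i\|h^i\|\le\max_{j<i}\|d^j\|$. The claim follows by induction.

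(ii) By (3.8) with $p=0$, we have $\|T(z^i)-w^*\|\le\|z^i-w^*\|$. The first claim follows by induction. The same inequality can be written as $\frac12\|d^i\|^2\le\langle d^i,z^i-w^*\rangle$. Adding (3.13) gives $\frac{i+1}2\|d^i\|^2\le\langle d^i,z^0-w^*\rangle$, which implies the second claim.

(iii) Let $r=w-T(w)$. Nonexpansiveness gives $\langle d^i-r,z^i-w\rangle\ge0$. Thus, by (3.13),

$$\tfrac i2\|d^i\|^2\le-\langle r,h^i\rangle-\langle d^i-r,w-z^0\rangle\le\|r\|\|h^i\|+(\|d^0\|+\|r\|)\|w-z^0\|.$$

Let $\delta=\limsup_i\|d^i\|$, which is finite by (i). By (3.11), $\limsup_i2\|h^i\|/i\le\delta$. Dividing the last display by $i/2$ gives $\delta^2\le\|r\|\delta$, so $\delta\le\|r\|$. ∎

## 4. Convergence

We first treat solvable problems. Distances in the $G$-norm are denoted by $\operatorname{dist}_G$.

**Theorem 4.1.** *Let $\mathcal X$ and $\mathcal Y$ be closed convex sets with nonempty interiors, let $f$ and $g$ be continuous and monotone, and let $\mu\in(0,1)$. Suppose that $\mathcal W^*\ne\emptyset$, and put $D=\operatorname{dist}_G(w^0,\mathcal W^*)$. For either version of the method and any choice of barrier systems, $\{w^k\}$ and $\{\bar w^k\}$ converge to a common point $w^\infty\in\mathcal W^*$. Moreover:*

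(a) *The basic version satisfies*

$$\|e(\bar w^k)\|\le c\|r^k\|_G\le\frac{cD}{\sqrt{\kappa(k+1)}}\quad\forall k\ge0.$$

(b) *The anchored version satisfies*

$$\|e(\bar w^k)\|\le c\|r^k\|_G\le\frac{8cD}{k+1}\quad\forall k\ge0,$$

*and $k\|r^k\|_G\to0$. In particular, $\|e(\bar w^k)\|=o(1/k)$.*

(c) *Suppose in addition that, for some $\tau>0$,*

$$\operatorname{dist}_G(w,\mathcal W^*)\le\tau\|e(w)\|\quad\text{for all }w\in\mathcal W\text{ near }w^\infty. \tag{4.1}$$

*Put $\Gamma=1+c\tau$. Then $\|w^k-w^\infty\|_G=O(\theta^k)$, where $\theta=(1-\kappa/\Gamma^2)^{1/2}$ for the basic version and $\theta=2^{-1/(4\Gamma)}$ for the anchored version.*

*Proof.* If some $r^k$ vanishes, then $w^k\in\mathcal W^*$ by (3.9), and both versions remain at this point. The asymptotic claims are then trivial, and the estimates below apply to the preceding iterations. We may therefore assume that $r^k\ne0$ for all $k$. The first inequality in (a) and in (b) is (3.9).

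*The bound in* (a). Applying (3.7) to $w^k$ and $w^{k+1}$ gives

$$\|r^{k+1}\|_G^2\le\|r^k\|_G^2-\kappa\|r^k-r^{k+1}\|_G^2. \tag{4.2}$$

By (3.8) with $p=0$,

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\kappa\|r^k\|_G^2\quad\forall w^*\in\mathcal W^*. \tag{4.3}$$

Hence $\kappa(k+1)\|r^k\|_G^2\le\kappa\sum_{i=0}^k\|r^i\|_G^2\le D^2$.

*The bound in* (b). Let $0=k_0<k_1<\cdots$ be the successive values of $a$, and put

$$\rho_j=\|r^{k_j}\|_G,\qquad D_j=\operatorname{dist}_G(w^{k_j},\mathcal W^*).$$

From index $k_j$ up to and including the next reset index, the iterates are those of Lemma 3.5 with $z^0=w^{k_j}$. As long as $a=k_j$ after the test in Step 4, we have

$$\frac{\rho_j}2<\|r^k\|_G\le\frac{2D_j}{k-k_j+1}.$$

Thus a further reset must occur, and

$$k_{j+1}-k_j\le\frac{4D_j}{\rho_j},\qquad\rho_{j+1}\le\frac{\rho_j}2. \tag{4.4}$$

Repeated use of Lemma 3.5(ii) also gives

$$\|w^k-w^*\|_G\le\|w^{k_j}-w^*\|_G\quad\forall k\ge k_j,\ \forall w^*\in\mathcal W^*. \tag{4.5}$$

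In particular, $D_j\le D$. For $k_J\le k<k_{J+1}$, Lemma 3.5(i) and (4.4) now yield

$$(k+1)\|r^k\|_G\le k_{J+1}\rho_J\le4\sum_{j=0}^JD_j\frac{\rho_J}{\rho_j}\le4\sum_{j=0}^J2^{j-J}D_j\le8D. \tag{4.6}$$

*Convergence.* For the basic version put $k_j=j$, so that (4.5) holds for both versions. The sequence $\{w^{k_j}\}$ is bounded and has a cluster point $w^\infty\in\mathcal W$. Since $r^k\to0$, this is also a cluster point of $\{\bar w^{k_j}\}$. By (3.9) and the continuity of $e$, we have $e(w^\infty)=0$. Taking $w^*=w^\infty$ in (4.5) shows that $w^k\to w^\infty$, and hence $\bar w^k\to w^\infty$.

For the anchored version it follows that $D_j\to0$. The last sum in (4.6) therefore tends to zero as $J\to\infty$. This completes the proof of (b).

*The linear rates.* For large $k$, (4.1) applies to $\bar w^k$, and (3.9) gives

$$\operatorname{dist}_G(w^k,\mathcal W^*)\le\|r^k\|_G+\tau\|e(\bar w^k)\|\le\Gamma\|r^k\|_G. \tag{4.7}$$

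Also, using (4.5) with the solution nearest to $w^{k_j}$, we get

$$\|w^k-w^\infty\|_G\le2\operatorname{dist}_G(w^{k_j},\mathcal W^*)\quad\forall k\ge k_j. \tag{4.8}$$

For the basic version, (4.3) and (4.7) imply

$$\operatorname{dist}_G^2(w^{k+1},\mathcal W^*)\le(1-\kappa/\Gamma^2)\operatorname{dist}_G^2(w^k,\mathcal W^*)$$

for large $k$, and (4.8) gives the claim.

For the anchored version, (4.7) gives $D_j\le\Gamma\rho_j$ for large $j$, and then $k_{j+1}-k_j\le4\Gamma$ by (4.4). Thus $k_j\le k<k_{j+1}$ implies $j\ge k/(4\Gamma)-O(1)$. By (4.8), for large $k$,

$$\|w^k-w^\infty\|_G\le2\Gamma\rho_0\,2^{-j}=O\big(2^{-k/(4\Gamma)}\big).\qquad∎$$

*Remark 4.2.* If $f$ and $g$ are affine and the sets are polyhedral, then $e$ is piecewise affine. Its inverse is then locally upper Lipschitz at $0$ by Robinson's theorem [21], so (4.1) holds. Hence the original method of [25] converges linearly on every solvable affine monotone problem. Neither strict complementarity nor uniqueness of the solution is needed.

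*Remark 4.3.* Let $\mathcal B\subset\mathcal W$ be nonempty and bounded. By monotonicity, (3.10), and Theorem 4.1(b), the anchored version satisfies

$$\sup_{v\in\mathcal B}(\bar w^k-v)^TF(v)\le\sup_{v\in\mathcal B}(\bar w^k-v)^TF(\bar w^k)\le o(1/k)$$

whenever $\mathcal W^*\neq\emptyset$. The quantity on the left is the type of gap that is bounded by $O(1/k)$ at averaged iterates in [24].

The next result shows that the improvement from (a) to (b) requires a change in the method.

**Proposition 4.4.** *For every $k\ge1$ there is an affine monotone instance on $\mathcal X=\mathbb R^2_+$ and $\mathcal Y=\mathbb R_+$, with $D\le\sqrt{1+\mu}$ and with $A,B,H,R,S$ independent of $k$, for which the method of [25] gives*

$$\|e(w^k)\|\ge\frac1{2\sqrt k}.$$

*Proof.* We place the familiar rotation example for the proximal point algorithm far inside the orthant. Take $A=0$, $B=H=S=1$, $b=1$, $R=I$, and $g=0$. For $t>3$, let

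$$x^*=(t,t)^T,\qquad f(x)=\frac{1+\mu}{\sqrt k}E(x-x^*),\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Then $(x^*,1,0)\in\mathcal W^*$. Start from $x^0=x^*+(1,0)^T$, $y^0=1$, and $\lambda^0=0$. The components $y^i$ and $\lambda^i$ stay constant.

By (4.3), the vectors $\xi^i=x^i-x^*$ satisfy $\|\xi^i\|\le1$. Each entry of $s_{\mathcal X}(x^{i+1},x^i)$ therefore lies in $[0,4/(t-1)]$, and (2.4) gives

$$(I+k^{-1/2}E)\,\xi^{i+1}=\xi^i+O(1/t).$$

As $t\to\infty$ with $k$ fixed, it follows that $\|\xi^k\|\to(1+1/k)^{-k/2}>1/2$. Moreover, both entries of $x^k-f(x^k)$ are at least $t-3>0$. Hence, for large $t$,

$$\|e(w^k)\|=\|f(x^k)\|=\frac{1+\mu}{\sqrt k}\|\xi^k\|\ge\frac1{2\sqrt k}.\qquad∎$$

Finally, we drop the assumption that a solution exists.

**Theorem 4.5.** *Let $\mathcal X,\mathcal Y,f,g$, and $\mu$ be as in Theorem 4.1, but allow $\mathcal W^*$ to be empty. For either version of the method, any barrier systems, and any $w^0\in\mathcal W^\circ$,*

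$$Gr^k\to p^*,$$

*where $p^*$ is defined in (2.8). If $\mathcal W^*=\emptyset$, then $\|w^k\|\to\infty$. Thus the iterates converge if and only if (1.2) is solvable.*

*Proof.* We first show that

$$\limsup_{k\to\infty}\|r^k\|_G\le\|p^*\|_{G^{-1}}. \tag{4.9}$$

Consider the basic version. Inequality (4.2) does not require solvability. It shows that $\|r^k\|_G$ decreases to some $\delta\ge0$ and that $r^k-r^{k+1}\to0$. If $\delta=0$, then (4.9) holds, so suppose that $\delta>0$. For fixed $i$, nonexpansiveness gives

$$\|w^0-w^i\|_G\ge\|w^k-w^{k+i}\|_G=\|r^k+\dots+r^{k+i-1}\|_G.$$

Letting $k\to\infty$, we obtain

$$\|w^0-w^i\|_G\ge i\delta. \tag{4.10}$$

Take any $p$ with $\mathcal W^*(p)\neq\emptyset$ and any $\hat w\in\mathcal W^*(p)$. Put $\pi=\|p\|_{G^{-1}}$ and $t_k=\|w^k-\hat w\|_G$. The vectors $\tilde w^k-w^{k+1}=-(0,0,HBr_y^k)$ are bounded. By (3.8), there is thus a constant $\gamma\ge0$ such that

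$$t_{k+1}^2\le t_k^2+2\pi t_{k+1}+\gamma.$$

Since $t_k\to\infty$ by (4.10), it follows that

$$t_{k+1}\le\pi+\sqrt{t_k^2+\gamma+\pi^2}=t_k+\pi+o(1).$$

Together with (4.10), this gives $\delta\le\limsup_kt_k/k\le\pi$. Taking the infimum over $p$ proves (4.9) for the basic version. In particular,

$$\inf_{w\in\mathcal W^\circ}\|w-T(w)\|_G\le\|p^*\|_{G^{-1}}. \tag{4.11}$$

Consider the anchored version. If there are infinitely many resets, then $r^k\to0$ by the reset test and Lemma 3.5(i). Otherwise, Lemma 3.5(iii) applies from the last reset on, and (4.11) yields (4.9).

In both versions $Gr^k\in\mathcal P$ by Lemma 3.4. Since $p^*$ is the projection of $0$ onto the closed convex set $\mathcal P$ in the $G^{-1}$-norm,

$$\|Gr^k-p^*\|_{G^{-1}}^2\le\|r^k\|_G^2-\|p^*\|_{G^{-1}}^2.$$

By (4.9), $Gr^k\to p^*$.

Now suppose that $\mathcal W^*=\emptyset$. If $p^*=0$, then $r^k\to0$, and (3.9) would make any cluster point of $\{w^k\}$ a solution. Hence $\|w^k\|\to\infty$.

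If $p^*\ne0$, the basic version satisfies $w^k/k\to-G^{-1}p^*$, because $w^k=w^0-\sum_{i<k}r^i$. The anchored version then has only finitely many resets, and (3.11) gives $w^k/k\to-\frac12G^{-1}p^*$. In either case $\|w^k\|\to\infty$. The last assertion follows from this and Theorem 4.1. ∎

## 5. Conclusions

Reading the LQP term as a barrier gradient weighted by the squared step extends the decomposition method of Yuan and Li to all closed convex sets with nonempty interior. The resulting iteration map is nonexpansive. For continuous monotone problems with a primal-dual solution, this gives global convergence, linear convergence under a local error bound, and an $o(1/k)$ last-iterate residual for the anchored version. Without such a solution, both versions identify the infimal constant perturbation needed for solvability.

Our analysis assumes exact subproblem solutions, fixed parameters, and a unit multiplier step. An implementation also needs a barrier whose gradient can be evaluated, as in examples (a)–(c). The cost of solving the subproblems by Newton's method and the numerical behavior of the method are not studied here.

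## References

[1] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006), pp. 697–725.

[2] A. Auslender, M. Teboulle, and S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl., 12 (1999), pp. 31–40.

[3] J. Bai, Y. Ma, H. Sun, and M. Zhang, *Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers*, Appl. Numer. Math., 165 (2021); arXiv:2103.16752.

[4] J. B. Baillon, R. E. Bruck, and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., 4 (1978), pp. 1–9.

[5] G. Banjac, P. Goulart, B. Stellato, and S. Boyd, *Infeasibility detection in the alternating direction method of multipliers for convex optimization*, J. Optim. Theory Appl., 183 (2019), pp. 490–519.

[6] R. Burachik and J. Dutta, *Inexact proximal point methods for variational inequality problems*, SIAM J. Optim., 20 (2010), pp. 2653–2678.

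[7] R. S. Burachik and A. N. Iusem, *A generalized proximal point algorithm for the variational inequality problem in a Hilbert space*, SIAM J. Optim., 8 (1998), pp. 197–216.

[8] T. Chavdarova, T. Yang, M. Pagliardini, and M. I. Jordan, *A primal-dual approach to solving variational inequalities with general constraints*, arXiv:2210.15659.

[9] C. Chen, M. Li, and X. Yuan, *Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization*, J. Optim. Theory Appl., 166 (2015), pp. 906–929.

[10] C. B. Chua and Z. Li, *A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones*, SIAM J. Optim., 23 (2013), pp. 745–769.

[11] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957–961.

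[13] B. S. He, L.-Z. Liao, D. R. Han, and H. Yang, *A new inexact alternating directions method for monotone variational inequalities*, Math. Program., 92 (2002), pp. 103–118.

[14] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[15] M. Li and X. Yuan, *A strictly contractive Peaceman–Rachford splitting method with logarithmic-quadratic proximal regularization for convex programming*, Math. Oper. Res., 40 (2015), pp. 842–858.

[16] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[17] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144.

[18] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[19] J. Park and E. K. Ryu, *Accelerated infeasibility detection of constrained optimization and fixed-point iterations*, in Proceedings of the 40th International Conference on Machine Learning, 2023.

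[20] A. Pazy, *Asymptotic behavior of contractions in Hilbert space*, Israel J. Math., 9 (1971), pp. 235–240.

[21] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud., 14 (1981), pp. 206–214.

[22] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[23] D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *Accelerating preconditioned ADMM via degenerate proximal point mappings*, SIAM J. Optim., 35 (2025).

[24] M. Tao and X. Yuan, *On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization*, SIAM J. Optim., 22 (2012), pp. 1431–1448.

[25] X. Yuan and M. Li, *An LQP-based decomposition method for solving a class of variational inequalities*, SIAM J. Optim., 21 (2011), pp. 1309–1318.
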